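# How good can a tridiagonal preconditioner from $k$ gradient differences be?

Claude

*Autonomous unpublished manuscript*

**Abstract:**

A matrix-free truncated Newton method can build its preconditioner from gradient differences in $k$ directions chosen in advance. We treat these differences as exact Hessian-vector products and ask which condition number they can guarantee. Suppose that the Hessian is a diagonally dominant Stieltjes matrix of order $n$, and that some unknown tridiagonal preconditioner gives condition number at most $K$, where $K>1$. We prove that every rule, even a nonlinear and randomized one, gives condition number $\Omega(k^{-3}n^{1/(2k+2)})$ on some such Hessian. Conversely, a randomized rule based on semidefinite programming attains $O(K^5n^{12/d}\ln^6n)$ with $k=6d+1$ directions. For fixed $K$, the best exponent of $n$ is therefore of order $1/k$. Without diagonal dominance, fewer than $n$ directions guarantee no finite bound. For deterministic rules, the same is true without the sign condition.

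**Keywords:** truncated Newton method, tridiagonal preconditioner, probing, diagonal dominance, lower bounds.

## 1 Introduction

Let a twice continuously differentiable function $F:R^n\to R$, $n\ge2$, be minimized by a truncated Newton method, and write

$$g(x)=\nabla F(x),\qquad G=\nabla^2F(x).$$

The matrix $G$ is assumed to be positive definite. Its elements and its sparsity pattern are unknown, but one additional gradient approximates the product

$$Gv=\lim_{\varepsilon\to0}\frac{g(x+\varepsilon v)-g(x)}{\varepsilon}.$$

We work with the exact products throughout.

A *rule with $k$ probes* chooses a matrix $V\in R^{n\times k}$ independently of $G$, receives $GV$, and returns a symmetric positive definite preconditioner $C$. Both steps may be randomized, and the second may be any measurable map. The quality of $C$ is measured by

$$\kappa(C,G)=\lambda_{\max}(C^{-1}G)/\lambda_{\min}(C^{-1}G).$$

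We call $G$ *$K$-tridiagonal* if $T\preceq G\preceq KT$ for some symmetric tridiagonal matrix $T$. Such a matrix $G$ may be dense and arbitrarily ill-conditioned.

Lukšan and Vlček [8] studied a deterministic rule with two probes that reproduces tridiagonal Hessians. They proved that its output is positive definite for several classes, including diagonally dominant pentadiagonal matrices. They also showed by an example that diagonal dominance alone is not sufficient. They gave no estimate of $\kappa(C,G)$. This raises the question of what can be guaranteed with other probes, more probes, or another formula for $C$.

The closest earlier results are of the following kinds:

- Exact recovery. A symmetric matrix of half-bandwidth $b$ is determined by $b+1$ products [10].
- Tridiagonal probing of dense matrices. This is used in domain decomposition and has been analysed for elliptic model problems [4]. Smooth probe vectors are used in [3].
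- Approximation in the Frobenius norm. For a band of fixed width, $\Theta(1/\varepsilon)$ products are necessary and sufficient to come within a factor $1+\varepsilon$ of the best error [2]. This error does not control $\kappa(C,G)$.
- Adaptive methods. Nearly optimal preconditioners in suitable finitely generated cones are computed in [7]. There each product depends on earlier ones, and the bound on their number grows with $n$ and with the condition number of $G$. Lower bounds for solving linear systems by adaptive products are given in [5].

In this paper we answer the question, up to a constant factor in the exponent of $n$, for the class $\mathcal M_n$ of diagonally dominant Stieltjes matrices. These are the symmetric positive definite matrices with $w_{jl}=-G_{jl}\ge0$ for $j\ne l$ and $s=Ge\ge0$, where $e=[1,\dots,1]^T$. With the notation $A[x]=x^TAx$, they satisfy

$$G[x]=\sum_{j<l}w_{jl}(x_j-x_l)^2+\sum_js_jx_j^2. \tag{1}$$

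Such Hessians arise when $F$ is a sum of convex functions of single variables and of differences of two variables. The $K$-tridiagonal members of $\mathcal M_n$ form the class $\mathcal M_n(K)$.

Section 2 proves the lower bound $\Omega(k^{-3}n^{1/(2k+2)})$ on $\mathcal M_n(K)$ for every $K>1$, and shows what fails outside $\mathcal M_n$. Section 3 constructs a randomized rule with $6d+1$ probes that attains $O(K^5n^{12/d}\ln^6n)$ on $\mathcal M_n(K)$. We know of no earlier bound of either kind for this class. Section 4 discusses computational cost and the questions that remain. The constants $c_0,c_1,\dots$ are positive and absolute, as are those in the $O$-notation unless stated otherwise.

## 2 Lower bounds for preconditioners based on gradient differences

The examples below are shown to be $K$-tridiagonal by means of the inequality

$$|(\alpha+\beta)^2-\alpha^2|\le\theta\alpha^2+(1+1/\theta)\beta^2,\qquad\theta>0. \tag{2}$$

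The first proof follows the averaging principle of [11]. It hides a weak coupling between two stiff chains by placing it on two variables that the probes can hardly tell apart.

**Theorem 1** *Let $K>1$ and $k\ge1$. For every rule with $k$ probes there is a strictly diagonally dominant matrix $G\in\mathcal M_n(K)$ such that, with probability at least $9/10$,*

$$\kappa(C,G)\ge c_0k^{-3}n^{1/(2k+2)}.$$

*The preconditioner $C$ is not required to be tridiagonal.*

**Proof** Put

$$t=k+3,\quad m=\lfloor\sqrt n\rfloor,\quad N=\left\lfloor\left(\frac m{10t^4}\right)^{1/(k+1)}\right\rfloor,\quad\rho=\frac N{4t^3}.$$

The numbers $(10t^4)^{1/(k+1)}$ are bounded and $\kappa\ge1$. It therefore suffices to prove the bound $\kappa(C,G)\ge\rho$ when $\rho>1$. Put $\varepsilon=2/N$ and $\eta=6t\varepsilon$.

(a) We define a random block diagonal matrix $G$ with $m$ independent blocks of order $m$, followed by an identity block. In each of the $m$ blocks, draw indices $i_1,\dots,i_t$ independently and uniformly. If two of them coincide, let the block be the identity. Otherwise put $p=\min(i_1,i_2)$ and define the block by (1), with $s_j=\varepsilon/n$ and with the sum of the following weights:

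- a uniform random bit $\beta\in\{0,1\}$ on the pair $\{i_1,i_2\}$;
- independent weights, uniform on $[0,\eta]$, on all other pairs of drawn indices;
- a large weight $W$ on every pair $\{j,j+1\}$ in the block with $j\ne p$.

Call the weights of the first two kinds light. Their sum is at most $3$. Let $\gamma$ be the sum of the light weights on pairs $j\le p<l$, and let $P[x]=\sum_{j\ne p}(x_{j+1}-x_j)^2$, summed within the block.

For a pair $j\le p<l$ we have $x_l-x_j=x_{p+1}-x_p+r$ with $r^2\le nP[x]$. For every other pair in the block, $(x_l-x_j)^2\le nP[x]$. By (2) with $\theta=W^{-1/2}$, the first sum in (1) for this block equals

$$(1+o(1))\left(WP[x]+\gamma(x_{p+1}-x_p)^2\right)\qquad\text{as }W\to\infty,$$

uniformly in $x$ and in the random choices. Fix $W$ so large that $G$ and $G-\mathrm{diag}(s)$ are always $K$-tridiagonal.

Let $u$ be the indicator vector of the indices $l>p$ in the block. Then

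$$\beta\le G[u]\le\beta+t^2\eta/4+\varepsilon\le\beta+1/\rho. \tag{3}$$

(b) Fix $V$ and all other random choices of the rule. Call a block *good* if its drawn indices are distinct and some vector $z$ supported on them satisfies

$$V^Tz=0,\quad e^Tz=0,\quad z_{i_1}=1,\quad z_{i_2}=-1,\quad|z_{i_q}|\le\varepsilon\ \ (q\ge3). \tag{4}$$

Let $y_q\in R^{k+1}$ be row $i_q$ of $[e,V]$, and let

$$Z=\Big\{\sum_{q\ge3}\lambda_qy_q:\ |\lambda_q|\le1\Big\}.$$

The $k+2$ vectors $y_1,y_3,\dots,y_t$ are linearly dependent. Dividing a dependence by its coefficient of largest modulus expresses one of them through the others with coefficients in $[-1,1]$. By symmetry, $y_1\in Z$ with probability at least $1/t$.

Given $i_3,\dots,i_t$, partition $Z$ into at most $N^{k+1}$ cells, each contained in the image of a coefficient cube of side $\varepsilon$. The vectors $y_1,y_2$ are conditionally independent and identically distributed. By the Cauchy–Schwarz and Jensen inequalities, they lie in the same cell with probability at least

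$$t^{-2}N^{-(k+1)}\ge10t^2/m.$$

If they do, and the indices are distinct, then (4) has a solution. A repeated index has probability at most $t^2/m$. Hence each block is good with probability at least $9t^2/m\ge144/m$.

The number $\nu$ of good blocks has mean at least $144$, and its variance does not exceed its mean. By Chebyshev's inequality, $\nu<72$ has probability at most $1/36$.

(c) Condition on all drawn indices and on all blocks that are not good. The remaining data in $GV$ consist of $\nu$ independent parts, one for each good block.

By (4), adding $zz^T$ to a good block changes neither $GV$ nor $s$. It raises $\beta$ by one, and it shifts the other light weights by amounts whose absolute values sum to at most

$$2t\varepsilon+t^2\varepsilon^2/2\le3t\varepsilon=\eta/2.$$

The laws of this block's data for $\beta=0$ and for $\beta=1$ are therefore at total variation distance at most $1/2$. Their densities $p_0,p_1$ with respect to a common measure satisfy $\frac12\int\max(p_0,p_1)\le3/4$. The best probability of guessing all $\nu$ bits is the product of these quantities, so it is at most $(3/4)^\nu$.

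If $\kappa(C,G)<\rho$, then by (3) the value $C[u]$ is larger in every good block with $\beta=1$ than in every good block with $\beta=0$. The vector of bits is then one of at most $\nu+1$ vectors obtained by thresholding the values $C[u]$. This has probability at most $(\nu+1)(3/4)^\nu$, which is below $1/36$ for $\nu\ge72$.

Thus $\kappa(C,G)<\rho$ has probability at most $1/18$. Averaging over the random choices of the rule, we find one matrix $G$ with the required property. □

Section 3 shows that a power of $n$ can be attained on $\mathcal M_n(K)$. If either condition defining $\mathcal M_n$ is removed, the lower bound becomes infinite, in one case for deterministic rules and in the other for all rules.

**Theorem 2** *Let $1\le k<n$, $K>1$ and $\rho>1$, and consider a rule with $k$ probes.*

*(i) If the rule is deterministic, then $\kappa(C,G)\ge\rho$ for some strictly diagonally dominant matrix $G$.*

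*(ii) For any rule, there is a matrix $G$ with nonpositive off-diagonal elements such that $\kappa(C,G)\ge\rho$ with probability at least $9/10$.*

*In both cases $G$ is positive definite, $K$-tridiagonal, and of half-bandwidth at most $k$.*

**Proof** Let $m=k+1$, let $V_0$ consist of the first $m$ rows of $V$, and take $z\ne0$ with $V_0^Tz=0$. Put $P[x]=\sum_{j<m}(x_{j+1}-x_j)^2$. We construct leading blocks of order $m$ and complete them by an identity block.

(a) Choose $D=\mathrm{diag}(\pm1)$ with $y=Dz\ge0$, and put

$$B=P+\varepsilon(mI-ee^T)+\eta I,\qquad B'=B+\tau yy^T,$$

where $\varepsilon,\eta,\tau>0$ and $\tau\|y\|^2\le\varepsilon$. Both matrices have nonpositive off-diagonal elements and positive row sums.

Write $y^Tx=(e^Ty)x_1+r$, where $r^2\le m(e^Ty)^2P[x]$, and use (2) with $\theta=\sqrt\tau$. As $\varepsilon,\tau\to0$, the ratios of $B[x]$ and $B'[x]$ to the respective tridiagonal forms

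$$P[x]+\eta\|x\|^2,\qquad P[x]+\eta\|x\|^2+\tau(e^Ty)^2x_1^2$$

tend to one, uniformly in $x$ and $\eta$. Fix $\varepsilon,\tau$ so that both matrices are $K$-tridiagonal.

The blocks $DBD$ and $DB'D=DBD+\tau zz^T$ give strictly diagonally dominant matrices $G,G'$ with $GV=G'V$. The rule returns the same $C$ for both. The ratio $B'[x]/B[x]$ equals one for $x\perp y$, and for $x=e$ it tends to infinity as $\eta\to0$. For small $\eta$ we obtain

$$\kappa(C,G)\,\kappa(C,G')\ge\kappa(G,G')\ge\rho^2,$$

which proves (i).

(b) Draw $A$ uniformly from a bounded open set of symmetric matrices that are close to $P$ and have negative off-diagonal elements. The least eigenvalue of $A$ is simple, and its unit eigenvector $u$ is close to $e/\sqrt m$. Put

$$B=A-\lambda_{\min}(A)I,\qquad D=\mathrm{diag}(\sqrt m\,u).$$

The matrices $B$ and $D^{-1}PD^{-1}$ have the same kernel, and both are close to $P$. If the open set is close enough to $P$, the matrix $G_t$ with leading block $B+tI$ is therefore $K$-tridiagonal for all $0<t\le1$. Moreover, $1/t\le\kappa(I,G_t)\le6/t$.

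For fixed $V$, the map $A\mapsto BV_0$ takes values in the space $\mathcal Y=\{YV_0:Y=Y^T\}$. Its derivative is $X\mapsto(X-X[u]I)V_0$. If $u^Tz\ne0$, the choice

$$X=Y-\frac{Y[u]}{(u^Tz)^2}zz^T$$

shows that the derivative is onto $\mathcal Y$. This holds for almost all $A$, since $u^Tz=0$ forces the nonzero polynomial $\det[z,Az,\dots,A^{m-1}z]$ to vanish.

Hence $BV_0$ has a density on $\mathcal Y$. Since translation is continuous in $L^1$, the law of $BV_0+tV_0$ converges in total variation as $t\to0$. By dominated convergence over $V$, so does the law of the output $C$ on input $G_t$.

Take $t_i=\tau(6\rho^2)^{-i}$ for $1\le i\le20$. The inequality $\kappa(C,G_{t_i})<\rho$ implies

$$\frac1{\rho t_i}<\kappa(I,C)<\frac{6\rho}{t_i}.$$

These twenty events are disjoint, so one of them has probability at most $1/20$ under the limit law. For small $\tau$, its probability on input $G_{t_i}$ is at most $1/10$. Averaging over $A$ proves (ii). □

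**Remark 1** For $k=2$, the matrices in (i) satisfy the assumptions of Theorem 3 in [8]. The positive definiteness proved there cannot be strengthened to a bound on $\kappa(C,G)$ in terms of $n$ and $K$, whichever two fixed probes and deterministic formula are used. The number of probes in Theorem 2 is sharp, since $k+1$ probes recover these matrices exactly [10].

## 3 A tridiagonal preconditioner with the optimal order of the exponent

An *interval* is a nonempty set of consecutive indices, and from now on $I$ and $J$ denote intervals. A *run* of a vector is a maximal interval on which it is nonzero. If $T$ is tridiagonal, then

$$T[x]=\sum_{\text{runs }I\text{ of }x}T[x|_I], \tag{5}$$

where $x|_I$ agrees with $x$ on $I$ and vanishes elsewhere.

For $G\in\mathcal M_n$ and disjoint index sets $A,B$, put $w(A,B)=\sum_{j\in A,\,l\in B}w_{jl}$. We use two consequences of (1). First, $w(A,B)\le G[x]$ if $x=1$ on $A$ and $x=0$ on $B$. Second, $G[x]$ does not increase when a $1$-Lipschitz function vanishing at zero is applied to all components of $x$.

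For intervals $J\subseteq I$, define the capacity

$$E(J,I)=\min\{G[f]:\ f=1\text{ on }J,\ f=0\text{ on }I^c\}.$$

Primes denote the same quantities for a matrix $G'$.

The rule will compute, for every $J\subseteq I$, a number between $w(J,I^c)$ and a moderate multiple of $E(J,I)$. The next theorem explains why this is enough. Its proof uses level sets in the manner of the capacitary inequalities in [9].

**Theorem 3** *Let $G\in\mathcal M_n(K)$, $G'\in\mathcal M_n$, $G'e=Ge$ and $M\ge1$. If $w'(J,I^c)\le M\,E(J,I)$ for all intervals $J\subseteq I$, then*

$$G'\preceq c_1KM\ln n\;G.$$

**Proof** Let $T$ be tridiagonal with $T\preceq G\preceq KT$.

(a) We first show that every $f\in[0,1]^n$ satisfies

$$w'(\{f=1\},\{f=0\})\le4KM\,G[f]. \tag{6}$$

Put $q=\min(f,1-f)$, so that $G[q]\le G[f]$. On each run of $q$ where $f>1/2$ throughout, set $\tilde f=f+q=1$. On every other run set $\tilde f=f-q$, which vanishes somewhere in that run. Elsewhere set $\tilde f=f$. By (5), $T[\tilde f-f]=T[q]$, and therefore

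$$T[\tilde f]\le2T[f]+2T[q]\le4G[f].$$

Let $I$ be a run of $\tilde f$ that meets $A=\{f=1\}$, and let $J$ be the smallest interval containing $A\cap I$. Since $f>0$ on $I$, every index of $J\setminus A$ lies in a run of $q$ contained in $J$. This run contains no zero of $\tilde f$, so it is of the first kind. Hence $\tilde f=1$ on $J$ and

$$E(J,I)\le G[\tilde f|_I]\le K\,T[\tilde f|_I].$$

The intervals $J$ cover $A$, and $\{f=0\}\subseteq I^c$ for each of these runs $I$. Summing the hypothesis over them and using (5) gives (6).

(b) Let $x\ge0$. Let $\delta$ range over all integer powers of two, and $i$ over the nonnegative integers. Let $\Omega$ be the set of points of $[i\delta,(i+1)\delta]$ at distance at least $\delta/(4n)$ from every $x_j$. Its length $|\Omega|$ is at least $\delta/2$. Define

$$f^{\delta,i}_j=|\Omega\cap[0,x_j]|\,/\,|\Omega|.$$

Consider one term of (1), with $\Delta=|x_j-x_l|$ or $\Delta=x_j$. Let $\Delta_{\delta,i}$ be the corresponding quantity for $f^{\delta,i}$. Then $\Delta_{\delta,i}\le1$ and $\sum_i\Delta_{\delta,i}\le2\Delta/\delta$. Moreover, $\Delta_{\delta,i}=0$ if $\delta>4n\Delta$. Hence

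$$\sum_{\delta,i}\delta^2\Delta_{\delta,i}^2\le\sum_{\delta\le4n\Delta}\min(2\Delta\delta,4\Delta^2)=O(\ln n)\,\Delta^2.$$

It follows that $\sum_{\delta,i}\delta^2G[f^{\delta,i}]=O(\ln n)\,G[x]$.

If $2\delta\le x_j-x_l<4\delta$, then $f_j^{\delta,i}=1$ and $f_l^{\delta,i}=0$ for some $i$. By (6),

$$\sum_{j<l}w'_{jl}(x_j-x_l)^2\le64KM\sum_{\delta,i}\delta^2G[f^{\delta,i}]=O(KM\ln n)\,G[x].$$

Since $s'=s$, this proves the assertion for $x\ge0$. For general $x$, split $x=x_+-x_-$ into positive and negative parts. Then $G'[x]\le2G'[x_+]+2G'[x_-]$, while $G[x_+]+G[x_-]\le G[x]$ because $x_+^TGx_-\le0$. □

We now describe the deterministic probes. Fix an integer $d\ge1$ and take the $2d+1$ vectors

$$e,\qquad[\cos(j/D)]_{j=1}^n,\qquad[\sin(j/D)]_{j=1}^n,\qquad D=n^{1/d},n^{2/d},\dots,n. \tag{7}$$

For integers $a,b$ with $1\le b-a\le n$, take the least $D\ge b-a$ in this list and put

$$\varphi_{a,b}(j)=\frac{\sin((j-a)/D)}{\sin((b-a)/D)}.$$

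This function increases from $0$ to $1$ on $[a,b]$. As a vector, it lies in the span of (7). Since $D\le n^{1/d}(b-a)$ and $\sin t\ge t/2$ on $[0,1]$, we have

$$|\varphi_{a,b}(j)-\varphi_{a,b}(l)|\le R\min\left(1,\frac{|j-l|}{b-a}\right),\qquad R=4n^{1/d}. \tag{8}$$

An integer quadruple $\pi=(a,b,b',a')$ with $0\le a<b\le b'<a'\le n+1$ divides the indices into five parts, some possibly empty. To each part we attach a vector from the span of (7):

| $i$ | $0$ | $1$ | $2$ | $3$ | $4$ |
|---|---|---|---|---|---|
| $P_i$ | $j\le a$ | $a<j<b$ | $b\le j\le b'$ | $b'<j<a'$ | $j\ge a'$ |
| $v^i$ | $0$ | $\varphi_{a,b}$ | $e$ | $e-\varphi_{b',a'}$ | $0$ |

Define the vectors $y^\pi\ge0$ and $r^\pi$ by

$$y^\pi_j=v^i_j,\qquad r^\pi_j=(Gy^\pi)_j-(Gv^i)_j=-\sum_{l\notin P_i}w_{jl}(y_l^\pi-v_l^i),\qquad j\in P_i. \tag{9}$$

We call $\pi$ *admissible* for $J\subseteq I$ if $J\subseteq P_2$ and $P_1\cup P_2\cup P_3\subseteq I$.

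**Theorem 4** *Let $G\in\mathcal M_n(K)$. For all intervals $J\subseteq I$,*

$$w(J,I^c)\le\min_{\pi\text{ admissible}}\|r^\pi\|_1\le c_2Kn^{1/d}\ln^2n\;E(J,I).$$

**Proof** (a) If $\pi$ is admissible and $j\notin I$, then $|r_j^\pi|=\sum_{l\ne j}w_{jl}y_l^\pi\ge w(\{j\},J)$. Summing over $j$ gives the first inequality.

(b) Write $E=E(J,I)$, and let $f\in[0,1]^n$ attain this minimum. Let $T$ be tridiagonal with $T\preceq G\preceq KT$. Denote by $h_j$ the minimum of $f$ on the smallest interval containing $J$ and $j$.

For $0\le t<t+\delta\le1$, consider $q=\min(1,(f-t)_+/\delta)$. The vector $q-f$ vanishes on $J$ and on $I^c$, so $q^TGf=E$ by the optimality of $f$. A termwise comparison in (1) gives $\delta G[q]\le q^TGf$. Hence $G[q]\le E/\delta$.

The set $\{h>t\}$ is a run of $q$. Let $q^t$ be the restriction of $q$ to this run. By (5), $T[q^t]\le E/\delta$. Also $q^t=1$ where $h\ge t+\delta$, and $q^t=0$ where $h\le t$. Therefore

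$$w(\{h\ge t+\delta\},\{h\le t\})\le KE/\delta. \tag{10}$$

For $\delta\le\alpha\le\beta\le1-\delta$, the vector $x=q^{\alpha-\delta}-q^\beta$ satisfies $T[x]\le4E/\delta$. It equals one where $h\in[\alpha,\beta]$. It vanishes where $h\notin(\alpha-\delta,\beta+\delta)$, and in particular on $J$. By (5), its parts to the left and to the right of $J$ each satisfy the same energy bound.

Put $H_j=2-h_j$ to the right of $J$, and $H_j=h_j$ elsewhere. The sequence $H$ is nondecreasing, equals $1$ on $J$, and equals $0$ or $2$ on $I^c$. The two parts just constructed show that

$$w\big(\{H\in[\alpha,\beta]\},\{H\notin(\alpha-\delta,\beta+\delta)\}\big)\le4KE/\delta \tag{11}$$

whenever $[\alpha-\delta,\beta+\delta]$ is contained in $[0,1]$ or in $[1,2]$.

(c) Choose four random levels

$$t_1\in(\tfrac14,\tfrac38),\quad t_2\in(\tfrac58,\tfrac34),\quad t_3\in(\tfrac54,\tfrac{11}8),\quad t_4\in(\tfrac{13}8,\tfrac74),$$

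each uniformly among the points at distance at least $1/(32n)$ from every $H_j$. Their densities are at most $16$. Cutting the sequence $H$ at these levels gives the parts $P_0,\dots,P_4$ of an admissible quadruple $\pi$. It suffices to show that the expectation of $\|r^\pi\|_1$ is $O(RKE\ln^2n)$.

By (9), only pairs in different parts contribute to $\|r^\pi\|_1$. A pair $j<l$ with $j\in P_i$ and $l\in P_{i'}$ contributes at most

$$w_{jl}(|\Delta_j|+|\Delta_l|),\qquad\Delta=v^{i'}-v^i. \tag{12}$$

By (8), all components of $\Delta$ are $O(R)$. Pairs joining $P_0$ to $P_4$ have $\Delta=0$.

Pairs joining $P_2$ to $P_0\cup P_4$ have total weight at most $4KE$, by (10) with $t=3/8$ and $\delta=1/4$.

Pairs with an end in $P_1\cup P_3$ and with $H_l-H_j>1/16$ have total weight $O(KE)$. To see this, cover $[\frac14,\frac34]\cup[\frac54,\frac74]$ by $32$ segments of length $1/32$, and apply (11) to each with $\delta=1/32$.

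Together, the pairs considered so far contribute $O(RKE)$.

(d) Each remaining pair has $H_l-H_j\le1/16$ and straddles exactly one level. Group these pairs by that level and by the number $\delta\in\{1/16,1/32,\dots\}$ for which

$$\delta/2<H_l-H_j\le\delta.$$

By the choice of the levels, $\delta\ge1/(16n)$. Thus there are $O(\ln n)$ groups.

Consider a group at the level $t_1$. Its values $H_j$ lie in $[t_1-\delta,t_1]$. Cover this range by four segments of length $\delta/4$, and apply (11) with $\delta/4$ in place of $\delta$. The total weight of the group is then at most $64KE/\delta$.

For $t\le1/2$, put $N(t)=1+\#\{j:t<H_j\le1/2\}$. Every pair in the group satisfies $j\le a<l$, and

$$l-j\le N(t_1-\delta)-N(t_1+\delta),\qquad b-a\ge N(t_1+\delta).$$

Here $\Delta=\varphi_{a,b}$ vanishes at $a$. Using (8) and the inequality $\min(1,x-1)\le\log_2x$ for $x\ge1$, we obtain

$$|\Delta_j|+|\Delta_l|\le2R\big(\log_2N(t_1-\delta)-\log_2N(t_1+\delta)\big).$$

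The function $\log_2N$ is monotone, with values in $[0,\log_2(n+1)]$. The integral of the bracket over $t_1\in(\frac14,\frac38)$ is therefore at most $2\delta\log_2(n+1)$. By (12), the expected contribution of the group is $O(RKE\ln n)$.

At the levels $t_2,t_3,t_4$, the function $\Delta$ vanishes at $b,b',a'$ respectively, and this point lies in $[j,l]$. The same argument applies with $N(t)-1$ counting the values $H_j$ between $t$ and $1/2$ for $t_2$, and between $t$ and $3/2$ for $t_3,t_4$. Summing over the groups completes the proof. □

The vector $r^\pi$ cannot be computed from the probes, because $y^\pi$ is in general outside their span. However, the symmetry of $G$ gives, for any further probe $\xi$,

$$\xi^Tr^\pi=(y^\pi)^TG\xi-\sum_{i=0}^4\sum_{j\in P_i}\xi_j(Gv^i)_j, \tag{13}$$

and the right-hand side is known. We can therefore estimate $\|r^\pi\|_1$ with the Cauchy sketch of Indyk [6]. Sketching the edges that leave a set, after the internal edges have cancelled, is an idea from [1].

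Identity (13) lets the same random probes serve all $d$ scales in (7). This keeps the number of probes linear in $d$, as is needed to match Theorem 1.

**Theorem 5** *For every integer $d\ge1$ there is a randomized rule with $6d+1$ probes that returns a positive definite tridiagonal matrix $C$ and has the following property. For every $K\ge1$ and every $G\in\mathcal M_n(K)$, with probability at least $1-1/n$,*

$$\kappa(C,G)\le c_3K^5n^{12/d}\ln^6n.$$

*The rule does not need to know $K$.*

**Proof** (a) Use the probes (7) together with $4d$ vectors $\xi$ whose components are independent standard Cauchy variables. For each $\pi$, the $4d$ numbers $\xi^Tr^\pi$ are independent. Each is distributed as $\|r^\pi\|_1$ times a standard Cauchy variable. Let $\mu^\pi$ be the $2d$-th smallest of their absolute values.

Put $\rho=8n^{5/(2d)}$. The absolute value of a standard Cauchy variable exceeds $\rho$ with probability at most $1/\rho$, and it is below $1/\rho$ with the same probability. Hence the inequalities

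$$\|r^\pi\|_1/\rho\le\mu^\pi\le\rho\|r^\pi\|_1$$

fail with probability at most $2\cdot2^{4d}\rho^{-2d}\le n^{-5}$. There are at most $n^4$ quadruples, so with probability at least $1-1/n$ they hold for all $\pi$. Assume this from now on.

Define

$$W(J,I)=\rho\min_{\pi\text{ admissible}}\mu^\pi,\qquad M=64c_2n^{6/d}\ln^2n,$$

where we may take $c_2\ge1$. Theorem 4 gives

$$w(J,I^c)\le W(J,I)\le MK\,E(J,I)\qquad\text{for all }J\subseteq I. \tag{14}$$

(b) Let $K'$ be the least of the numbers $1,2,4,\dots$ for which there are $G'\in\mathcal M_n$ and a symmetric tridiagonal matrix $C$ such that

$$\begin{gathered}G'e=Ge,\qquad C\preceq G'\preceq K'C,\\ w'(J,I^c)\le W(J,I)\le MK'E'(J,I)\qquad\text{for all }J\subseteq I.\end{gathered} \tag{15}$$

The rule returns such a matrix $C$, or the identity if no $K'$ exists. By (14), the choice $G'=G$ is feasible whenever $K'\ge K$. Hence $K'\le2K$.

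Combining (14) and (15), we obtain

$$w'(J,I^c)\le MK\,E(J,I),\qquad w(J,I^c)\le MK'E'(J,I).$$

Theorem 3 therefore applies in both directions:

$$G'\preceq c_1K^2M\ln n\;G,\qquad G\preceq c_1K'^2M\ln n\;G'.$$

It follows that

$$\kappa(C,G)\le K'\kappa(G',G)\le8c_1^2K^5M^2\ln^2n,$$

which is the required bound. □

**Remark 2** Fix $K>1$. Let $\Gamma_k(n)$ be the infimum of the bounds on $\kappa(C,G)$ that a rule with $k$ probes can guarantee, with probability at least $1/2$, for every $G\in\mathcal M_n(K)$. For $k\ge7$, Theorems 1 and 5 give

$$c_0k^{-3}n^{1/(2k+2)}\le\Gamma_k(n)\le c_3K^5n^{12/\lfloor(k-1)/6\rfloor}\ln^6n.$$

Thus $\Theta(1/\delta)$ probes are necessary and sufficient for condition number $O(n^\delta)$ as $n\to\infty$, where $\delta>0$ is small and the constant in $O(n^\delta)$ may depend on $\delta$ and $K$. To bound the condition number by some fixed power of $\ln n$, the necessary and sufficient number of probes is of order $\ln n/\ln\ln n$.

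## 4 Implementation notes and remaining questions

The rule of Theorem 5 consists of the following steps.

1. Evaluate the products of $G$ with the vectors (7) and with $4d$ Cauchy vectors. All of them can be evaluated in parallel.
2. Compute the numbers $\mu^\pi$ from (13), and then the numbers $W(J,I)$.
3. Solve (15) for $K'=1,2,4,\dots$ until it becomes feasible.

For fixed $K'$, system (15) is a semidefinite feasibility problem of polynomial size, with the strict constraint $G'\succ0$. Indeed, $E'(J,I)\ge\tau$ says that $G'[f]\ge\tau\alpha^2$ for every vector $f$ that equals a constant $\alpha$ on $J$ and vanishes on $I^c$. This problem is far too expensive for an actual Newton iteration. The purpose of the rule is to show that the exponent in Theorem 1 has the correct order.

A cheap variant exists under the stronger assumption that $L=G-\mathrm{diag}(Ge)$ is itself $K$-tridiagonal, as it is for the matrices of Theorem 1. Let $u_i$ be the indicator vector of $\{j>i\}$. If $P$ is tridiagonal and $P\preceq L\preceq KP$, then $Pe=0$. Therefore

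$$P[x]=\sum_ip_i(x_{i+1}-x_i)^2,\qquad p_i\le L[u_i]\le Kp_i.$$

Let $\gamma_i$ be the $2d$-th smallest of the $4d$ numbers $|u_i^TL\xi|/2$. Since $\|Lu_i\|_1=2L[u_i]$, the argument in part (a) of the last proof shows that, with probability at least $1-1/n$, every $\gamma_i$ is within a factor $\rho$ of $L[u_i]$. The tridiagonal matrix defined by

$$C[x]=\sum_i\gamma_i(x_{i+1}-x_i)^2+\sum_js_jx_j^2$$

then satisfies $\kappa(C,G)\le K^2\rho^2=64K^2n^{5/d}$. Partial sums give it in $O(nd)$ operations.

No numerical experiments are reported here. Our bounds concern the condition number in exact arithmetic, and the lower bounds are not claimed for the number of conjugate gradient iterations. We have not determined the best constant in the exponent, the best power of $K$, or the best exponent for deterministic rules on $\mathcal M_n(K)$. We also leave open whether a bounded number of random probes gives a bound like that of Theorem 5 for diagonally dominant matrices with arbitrary signs.
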